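\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\supp}{Supp}
\DeclareMathOperator{\proj}{Proj}
\newcommand{\ALP}{\Gamma^{ALP}}

\begin{document}

\title{Private Experimentation and Verifiable Disclosure:\\
A Direct Proof of Lou's Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A sender with state-independent preferences secretly chooses a signal and then
makes a verifiable report. Lou (2023) characterizes the distributions of
posteriors that arise in pure-strategy equilibria: they average to the prior and
are supported on `additional-learning-proof' beliefs. After correcting the
printed formula for these beliefs, I give a short proof for compact metrizable
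state spaces. Necessity follows from one deviation, and sufficiency from one
pointwise payoff bound. As in the original argument, sufficiency assumes that
each message admits a worst belief for the sender. This is automatic if the state
space is finite or if evidence is interpreted up to closure. An example shows
that the assumption cannot simply be dropped.
\end{abstract}

\section{Introduction}

Consider an agent (Sender, he) who gathers evidence in private in order to
influence another agent (Receiver, she). What he reports must be true, but he
cannot show that it is all he knows. \citet{Lou} models this as a static game in
which a covert choice of signal is followed by disclosure. Theorem~1 of that
paper identifies the equilibrium distributions of Receiver's posterior as the
Bayes-plausible distributions supported on `additional-learning-proof' (ALP)
beliefs.

The original proof narrows down the equilibria, the off-path beliefs, the messages
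and the signal deviations through five lemmas, two of which are stated without
formal proof. This paper proves the theorem without those reductions. A belief is
ALP exactly when Sender likes it at least as much as the revelation of any single
state in its support. Given this, each direction takes one step.

(A) For necessity, let Sender observe the state in addition to his equilibrium
signal. He can then either send his usual message or prove the state. This
deviation gains nothing only if the equilibrium posteriors are ALP.

(B) For sufficiency, give each desired posterior its own message, make these
messages disjoint, and answer every other message with a worst belief. At almost
every draw of nature, the prescribed message is then the best of all true
messages. Since this bound does not depend on what Sender knows, it rules out
every signal deviation at once.

I keep the generality of the original theorem: compact metrizable states and
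actions, any evidence system satisfying Lou's three axioms, and arbitrary
distributions of posteriors, with equilibria in pure strategies. Two points in the
original formulation need attention. The printed formula defining ALP beliefs is
ill-formed, and I use the meaning given to it in the surrounding text
(Section~\ref{sec:beliefs}). Also, step (B) needs worst beliefs to exist. Lou's
proof presupposes this and I state it explicitly (Section~\ref{sec:analysis}),
because the converse can be false otherwise (Appendix~\ref{app:example}).

\paragraph{Related Literature.}
Skeptical inference from verifiable reports originates with \citet{Grossman},
\citet{Milgrom} and \citet{MilgromRoberts}. Working with distributions of
posteriors follows \citet{KG}, and representing signals as partitions follows
\citet{GreenStokey} and \citet{GK}.

The closest argument is that of \citet[Theorem~1]{TZ}, whose sender knows the
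state and whose receiver has finitely many actions. They obtain necessity from the
option of revealing the state, and sufficiency from disjoint messages backed by
skepticism. I use both ideas. Their Section~5 adds stochastic evidence. Conditions
comparing the sender's payoff with his complete-information payoff also appear in
\citet{KR} and \citet{KS}, and \citet{GT} describe all equilibria of finite
disclosure games through partitions of types. The sender is exogenously informed
in these papers. \citet{Escude} studies covert learning with two states and a
monotone payoff.

My contribution is to show that the state-by-state argument applies directly to
Lou's game, where Sender chooses his information and there may be a continuum of
posteriors. No equivalence with an informed-sender game has to be established,
and no result of these papers is invoked. From \citet{Lou} I keep the worst
off-path beliefs, their monotonicity (reproved below), and the idea of learning
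more while retaining the old message.

\section{A Motivating Example}

Both steps can be seen in Lou's example of a professor and a dean. Research is
\emph{good} with prior probability $1/5$ and \emph{bad} otherwise. The professor
receives $0$, $1$ or $6/5$ according as the dean's posterior probability of
\emph{good} lies in $[0,2/5)$, $[2/5,4/5)$ or $[4/5,1]$.\footnote{The jumps come
from ties in the dean's problem, which the formal model excludes. The example is
only an illustration.}

With commitment, he would induce the posteriors $0$ and $2/5$. This cannot happen
in equilibrium. By also learning the state, and proving it when it is \emph{good},
he would gain $\frac15(\frac65-1)=\frac1{25}$.

The posteriors $0$ and $4/5$ can be induced. Let nature also draw a uniform
$x\in[0,1]$. Let $H$ be the event that research is \emph{good} or $x\le1/16$, and
let $L$ be its complement. The dean believes $4/5$ after the report $H$ and $0$
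after $L$. After any other report she believes that research is \emph{bad}, unless
the report excludes this. On $H$ the professor already has his highest payoff. On
$L$ every true report pays $0$. He could not do better even if he observed both
the state and $x$, so no experiment helps him.

\section{The Model}\label{sec:model}

The game is the one to which Lou's Theorem~1 refers, called the `alternate game'
there. Its relation to sequential experimentation is a separate proposition of
that paper and plays no role here.

The state space $\Omega$ and action space $A$ are compact and metrizable, and the
prior is $\mu_0\in\Delta(\Omega)$. Sender's utility $v(a)$ and Receiver's utility
$u(a,\omega)$ are continuous. Receiver's best action $a^*(\mu)$ is unique at each
belief $\mu$. By the maximum theorem, $\hat v(\mu)=v(a^*(\mu))$ is continuous in
the weak topology on $\Delta(\Omega)$. Write $\delta_\omega$ for the point mass at
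$\omega$. Inclusions written $\subset$ are weak.

\paragraph{Signals.}
Nature draws $z=(\omega,x)$ from $X=\Omega\times[0,1]$ according to the completed
product of $\mu_0$ and Lebesgue measure. Let $S$ be the family of nonempty
measurable subsets of $X$. A signal $\pi\subset S$ is a partition of $X$. Sender
secretly picks a signal and learns the cell $s$ containing $z$, which is his type.

\paragraph{Evidence Structures.}
Type $s\in\pi$ sends a message from a set $M^\pi(s)\subset S$. Receiver sees only
this message before acting. For every $\pi$ and $s\in\pi$:
\begin{itemize}
\item[(C1)] every $m\in M^\pi(s)$ contains $s$;
\item[(C2)] $s\in M^\pi(s)$;
\item[(C3)] if $s$ is a union of cells of $\pi'$, then
$M^\pi(s)\subset M^{\pi'}(s')$ for each of those cells $s'$.
\end{itemize}
With $\proj_\Omega$ denoting projection on $\Omega$, the beliefs consistent with
$m$ form the set
\[
D(m)=\{\mu\in\Delta(\Omega):\supp(\mu)\subset\proj_\Omega(m)\}.
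\]

\paragraph{Strategies and Equilibrium.}
As in \citet{Lou}, strategies are pure. A strategy specifies a signal $\pi$ and a
feasible message for every type of every signal. A belief map is a function
$\tilde\mu:S\to\Delta(\Omega)$, and I say that $m$ \emph{pays}
$\hat v(\tilde\mu(m))$. Let $\beta(z)$ be Receiver's belief when nature draws $z$
and Sender follows his strategy. An equilibrium satisfies three conditions.
\begin{itemize}
\item[(a)] The belief $\beta$ is a version of the conditional distribution of
$\omega$ given the message. If $m$ is not sent with positive probability, then
$\tilde\mu(m)\in D(m)$.
\item[(b)] Every type of every signal sends a best-paying feasible message.
\item[(c)] No signal gives Sender a higher expected payoff than
$\pi$.\footnote{If a deviation has a nonmeasurable payoff, evaluate it by any
monotone extension of the expectation, such as the outer integral. The proof
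compares payoffs pointwise, so the choice is immaterial.}
\end{itemize}
The equilibrium \emph{induces} the pair $(\tau,\nu)$, where $\tau$ is the law of
$\beta$ and $\nu$ is Sender's expected payoff.

\section{Equilibrium Analysis}\label{sec:analysis}

Each direction of the theorem uses one fact about messages. The first is that in
any equilibrium
\begin{equation}\label{eq:reveal}
\tilde\mu(m)=\delta_\omega\quad\text{whenever }m\subset\{\omega\}\times[0,1].
\end{equation}
If $m$ is sent with positive probability, this follows from (C1) and Bayes' rule.
Otherwise it follows from $D(m)=\{\delta_\omega\}$.

The second concerns worst beliefs. Lou's Definition~1, property (P1) and proof of
the converse all select a minimizer of $\hat v$ on $D(m)$. They therefore
presuppose the following.
\begin{itemize}
\item[(W)] For every $m\in S$, the minimum
$\underline v(m)=\min_{\mu\in D(m)}\hat v(\mu)$ is attained.
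\end{itemize}
If $\Omega$ is finite, $D(m)$ is compact and (W) holds. For the same reason, (W)
holds on every compact metrizable $\Omega$ if $\proj_\Omega(m)$ is understood as
the closure of the projection. The theorem and its proof are valid under both
interpretations of $\proj_\Omega$.

If $(\omega,x)\in s\subset m$, then $\delta_\omega\in D(s)\subset D(m)$. Under
(W), therefore,
\begin{equation}\label{eq:chain}
\underline v(m)\le\underline v(s)\le\hat v(\delta_\omega)
\quad\text{whenever }(\omega,x)\in s\subset m.
\end{equation}

\section{The Belief-Based Approach}\label{sec:beliefs}

A belief is ALP if Sender gains nothing by proving to a skeptical Receiver that
the state lies in a smaller set.

\begin{definition}\label{def:alp}
A belief $\mu$ is \emph{additional-learning-proof}, written $\mu\in\ALP$, if
$\hat v(\mu)\ge\inf\{\hat v(\mu'):\supp(\mu')\subset B\}$ for every nonempty
$B\subsetneq\supp(\mu)$.
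\end{definition}

The display in Lou's Definition~2 compares the number $\hat v(\mu)$ with a set of
beliefs, so it cannot be used as printed. Definition~\ref{def:alp} is the
condition expressed by Lou's property (P3), and it reproduces the two-state
formula in Section~6 of that paper.\footnote{There is no freedom in this reading.
Applying the theorem with $\mu_0=\mu$ and $\tau$ the point mass at $\mu$ shows
that at most one set of beliefs can make it true for all priors.}

Only singletons $B$ need to be checked:
\begin{equation}\label{eq:alp}
\ALP=\{\mu:\hat v(\delta_\omega)\le\hat v(\mu)\text{ for all }
\omega\in\supp(\mu)\}.
\end{equation}
Indeed, point masses belong to both sides. For any other $\mu$, taking
$B=\{\omega\}$ gives one inclusion. The other holds because the infimum for $B$ is
at most $\hat v(\delta_\omega)$ for each $\omega\in B$. Formula \eqref{eq:alp}
appears as a commented-out conjecture in the source file of \citet{Lou}.

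For $\tau\in\Delta(\Delta(\Omega))$, let $Q_\tau$ be the law of $(\omega,\mu)$
when $\mu$ is drawn from $\tau$ and then $\omega$ from $\mu$. Then
\begin{equation}\label{eq:as}
\supp(\tau)\subset\ALP
\quad\Longleftrightarrow\quad
\hat v(\delta_\omega)\le\hat v(\mu)\ \ Q_\tau\text{-almost surely}.
\end{equation}
To see this, put $g(\mu)=\int[\hat v(\delta_\omega)-\hat v(\mu)]^+\,\mu(d\omega)$.
The function $g$ is continuous, since the integrands are continuous and converge
uniformly when $\mu_n\to\mu$. A continuous nonnegative function has integral zero
exactly when it vanishes on the support of the measure. Applied to $\mu$, this
gives $\ALP=\{g=0\}$. Applied to $\tau$, it shows that the left side of
\eqref{eq:as} means $\int g\,d\tau=0$, which is the right side.

\begin{theorem}[\citealp{Lou}]\label{thm:main}
In the game of Section~\ref{sec:model}, the pair $(\tau,\nu)$ induced by any
equilibrium satisfies
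\begin{itemize}
\item[\textup{(I)}] $\int\mu\,\tau(d\mu)=\mu_0$ and $\supp(\tau)\subset\ALP$;
\item[\textup{(II)}] $\nu=\int\hat v\,d\tau$.
\end{itemize}
Conversely, under \textup{(W)}, every pair satisfying \textup{(I)} and
\textup{(II)} is induced by an equilibrium. In particular, the equivalence needs
no further assumption if $\Omega$ is finite, or if $\proj_\Omega$ denotes the
closed projection.
\end{theorem}

The proof is in Appendix~\ref{app:proof}.

\section{The Finite-State Case}

When $\Omega$ and $\supp(\tau)$ are finite, the signal needed for the converse can
be written down by hand. For each state with $\mu_0(\omega)>0$, cut
$\{\omega\}\times[0,1]$ into intervals of lengths
$\tau(\mu)\mu(\omega)/\mu_0(\omega)$, one for each $\mu\in\supp(\tau)$ with
$\mu(\omega)>0$. The lengths sum to one by (I). The union $s_\mu$ of the intervals
labeled $\mu$ has probability $\tau(\mu)$, posterior $\mu$ and projection
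$\supp(\mu)$. These sets can replace the first paragraph of the sufficiency proof.

With two states, identify a belief with a number in $[0,1]$. By \eqref{eq:alp},
the endpoints are ALP, and an interior $\mu$ is ALP exactly when
$\hat v(\mu)\ge\max\{\hat v(0),\hat v(1)\}$. This is Lou's two-state formula.

\section{Conclusion}

Lou's characterization rests on a single comparison, between what Sender obtains
and what he would obtain by proving the state. The first must be at least the
second almost surely, because he can always learn the state. When worst beliefs
exist, nothing more is required, because Receiver can hold every unexpected
message to at most the payoff from proving the state.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

The construction of the signal uses two textbook facts about a nonempty compact
metrizable space $T$. The first takes the place of Lou's appeal to
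\citet{GreenStokey}.
\begin{itemize}
\item[(F1)] Every Borel probability on $\Omega\times T$ with first marginal
$\mu_0$ is the law of $(\omega,b(\omega,x))$ for some Borel map $b:X\to T$
\citep[Theorem~6.3 and Lemma~3.22]{Kallenberg}.
\item[(F2)] There is a continuous map $\phi$ from the middle-thirds Cantor set
$C\subset[0,1]$ onto $T$ \citep[Theorem~4.18]{Kechris}.
\end{itemize}

\paragraph{Necessity.}
Fix an equilibrium with signal $\pi$. By (a) and iterated expectations,
$(\omega,\beta)$ has law $Q_\tau$, so $\tau$ averages to $\mu_0$. Sender's payoff
is $\hat v(\beta)$, which gives (II).

Consider the signal whose cells are the nonempty sets
$s\cap(\{\omega\}\times[0,1])$, for $s\in\pi$ and $\omega\in\Omega$. Under this
signal Sender can still send his equilibrium message, by (C3). He can also report
his new cell, by (C2), and this pays $\hat v(\delta_\omega)$ by \eqref{eq:reveal}.
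Conditions (b) and (c) therefore give
\[
E\,\hat v(\beta)\ \ge\ E\max\{\hat v(\beta),\hat v(\delta_\omega)\}.
\]
Hence $\hat v(\delta_\omega)\le\hat v(\beta)$ almost surely, and \eqref{eq:as}
completes (I).

\paragraph{Sufficiency.}
\emph{The signal.} Let $(\tau,\nu)$ satisfy (I) and (II), and put $T=\supp(\tau)$.
By (F1), choose $b:X\to T$ such that $(\omega,b)$ has law $Q_\tau$. On the null
set $\Omega\times C$, reset $b(\omega,x)=\phi(x)$ with $\phi$ from (F2). The law
is unchanged, and now $b$ takes every value of $T$ in every state. For $\mu\in T$,
define
\[
s_\mu=\{(\omega,x):b(\omega,x)=\mu\ \text{ and }\
\hat v(\delta_\omega)\le\hat v(\mu)\}.
\]
These Borel sets are disjoint, and by \eqref{eq:as} their union has probability
one. By \eqref{eq:alp}, the projection of $s_\mu$ contains $\supp(\mu)$, so
$s_\mu$ is nonempty and $\mu\in D(s_\mu)$. Let $\pi$ consist of the sets $s_\mu$
and the null remainder, if it is nonempty.

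\emph{Beliefs and messages.} Call the messages $s_\mu$ \emph{listed}. Receiver
believes $\mu$ after $s_\mu$. After an unlisted $m$ she holds a belief in $D(m)$
that pays $\underline v(m)$, which exists by (W). Under any signal, type $s$ sends
a listed message if he can, and otherwise sends $s$. By (C1) and disjointness, he
can send at most one listed message.

\emph{Verification.} Under $\pi$, by (C2), the message is almost surely $s_b$ and
the belief is $b$. Observing the message thus amounts to observing $b$, and the
conditional distribution of $\omega$ given $b$ is $b$.\footnote{In detail, an
event determined by the message agrees almost surely with a measurable union $F$
of level sets of $b$. The conditional distribution of $z$ given $b$ is almost
surely carried by the corresponding level set. Hence $\Pr(F\mid b)=\mathbf 1_F$
almost surely, and $F$ lies in $\sigma(b)$ up to a null set.} Also
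$\tilde\mu(m)\in D(m)$ for every $m$. So (a) holds, and the induced pair is
$(\tau,\nu)$.

The remaining conditions rest on one bound:
\begin{equation}\label{eq:key}
\text{if }z\in s_\mu,\text{ then no message containing }z
\text{ pays more than }s_\mu.
\end{equation}
Indeed, any other message $m$ containing $z=(\omega,x)$ is unlisted, so by
\eqref{eq:chain} it pays
$\underline v(m)\le\hat v(\delta_\omega)\le\hat v(\mu)$.

Whatever signal Sender chooses, every message available at $z$ contains $z$, by
(C1). Since almost every $z$ lies in some $s_\mu$, \eqref{eq:key} gives (c). It
also gives (b) for a type $s$ who can send some $s_\mu$: apply it to any
$z\in s\subset s_\mu$. Every other type $s$ has only unlisted messages. These
include $s$ by (C2), and $s$ is the best of them by (C1) and \eqref{eq:chain}.
\qed

\subsection{The Converse Can Fail without (W)}\label{app:example}

Take $\proj_\Omega$ to be the ordinary projection. Let
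$\Omega=\{0\}\cup\{1/n:n\ge1\}$, with positive prior probability on every state.
Let $A=[0,1]$, $u(a,\omega)=-(a-\omega)^2$ and $v(a)=a$, so that $\hat v(\mu)$ is
the mean of $\mu$. Full revelation satisfies (I), since point masses are ALP.
Suppose an equilibrium induces it. Sender then earns $\omega$ almost surely.

Let $m=(\Omega\setminus\{0\})\times[0,1]$. By (a) and (C1), $\tilde\mu(m)$ puts no
mass on $0$, so $m$ pays some $c>0$. Let Sender deviate to the signal with cells
$\{\omega\}\times[0,1]$. By (C2) and \eqref{eq:reveal}, he can secure $\omega$ in
each state. By (C2) for the signal $\{m,X\setminus m\}$ and then (C3), he can also
send $m$ whenever $\omega>0$. He thus gains strictly in every state $1/n<c$,
contradicting (c).

Here $\hat v$ has infimum $0$ on $D(m)$ but no minimum. With the closed
projection, Receiver may answer $m$ with $\delta_0$, and Theorem~\ref{thm:main}
applies.

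\begin{thebibliography}{99}

\bibitem[Escud\'e(2023)]{Escude}
Escud\'e, Matteo. 2023. ``Covert Learning and Disclosure.'' arXiv:2304.02989.

\bibitem[Gentzkow and Kamenica(2017)]{GK}
Gentzkow, Matthew, and Emir Kamenica. 2017. ``Bayesian Persuasion with Multiple
Senders and Rich Signal Spaces.'' \emph{Games and Economic Behavior} 104:
411--429.

\bibitem[Gieczewski and Titova(2026)]{GT}
Gieczewski, Germ\'an, and Maria Titova. 2026. ``Coalition-Proof Disclosure.''
arXiv:2610.15087.

\bibitem[Green and Stokey(1978)]{GreenStokey}
Green, Jerry R., and Nancy L. Stokey. 1978. ``Two Representations of Information
Structures and Their Comparisons.'' Technical report, IMSSS, Stanford University.

\bibitem[Grossman(1981)]{Grossman}
Grossman, Sanford J. 1981. ``The Informational Role of Warranties and Private
Disclosure about Product Quality.'' \emph{Journal of Law and Economics} 24:
461--483.

\bibitem[Kallenberg(2002)]{Kallenberg}
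Kallenberg, Olav. 2002. \emph{Foundations of Modern Probability}. 2nd ed. New
York: Springer.

\bibitem[Kamenica and Gentzkow(2011)]{KG}
Kamenica, Emir, and Matthew Gentzkow. 2011. ``Bayesian Persuasion.''
\emph{American Economic Review} 101: 2590--2615.

\bibitem[Kechris(1995)]{Kechris}
Kechris, Alexander S. 1995. \emph{Classical Descriptive Set Theory}. New York:
Springer.

\bibitem[Koessler and Renault(2012)]{KR}
Koessler, Fr\'ed\'eric, and R\'egis Renault. 2012. ``When Does a Firm Disclose
Product Information?'' \emph{RAND Journal of Economics} 43: 630--649.

\bibitem[Koessler and Skreta(2023)]{KS}
Koessler, Fr\'ed\'eric, and Vasiliki Skreta. 2023. ``Informed Information
Design.'' \emph{Journal of Political Economy} 131: 3186--3232.

\bibitem[Lou(2023)]{Lou}
Lou, Yichuan. 2023. ``Private Experimentation, Data Truncation, and Verifiable
Disclosure.'' arXiv:2305.04231.

\bibitem[Milgrom(1981)]{Milgrom}
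Milgrom, Paul R. 1981. ``Good News and Bad News: Representation Theorems and
Applications.'' \emph{Bell Journal of Economics} 12: 380--391.

\bibitem[Milgrom and Roberts(1986)]{MilgromRoberts}
Milgrom, Paul, and John Roberts. 1986. ``Relying on the Information of Interested
Parties.'' \emph{RAND Journal of Economics} 17: 18--32.

\bibitem[Titova and Zhang(2025)]{TZ}
Titova, Maria, and Kun Zhang. 2025. ``Persuasion with Verifiable Information.''
\emph{Journal of Economic Theory} 230: 106102.

\end{thebibliography}

\end{document}
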